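# The Minimax Rate for Smooth Densities on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence is a standard way to ease the curse of dimensionality in density estimation. A positive density that is Markov to an undirected graph factors over the cliques, and the largest clique sets the rate of estimation. A density with zeros need not factor, and the known upper and lower bounds are then far apart. In this paper we determine the exponent of the minimax $L_1$ rate for every graph and every Hölder smoothness, with no positivity assumption. The exponent is given by the clique number and one entropy ratio of the graph.

## 1 Introduction

Let $X=(X_1,\ldots,X_d)$ have a density $f$ on $[0,1]^d$, and let $G$ be an undirected graph whose vertices are the coordinates. The density is Markov to $G$ if separation in $G$ implies conditional independence. Suppose that $f$ has smoothness $\alpha$ and that we observe $n$ independent copies of $X$. Without the graph, the optimal $L_1$ error is of order $n^{-\alpha/(2\alpha+d)}$. The basic question is what this rate becomes when the graph is used.

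Rates that do not depend on $d$ are known for trees and forests [LXG+11, GKW23]. For a general graph, a positive density factors over the cliques by the Hammersley–Clifford theorem [Lau96]. Vandermeulen, Tai and Aragam [VTA25] use this to obtain the nearly optimal rate $\tilde O(n^{-1/(2+\omega)})$ for Lipschitz densities bounded away from zero, where $\omega$ is the clique number. See [DFGM25] for factorized densities of higher smoothness.

Positivity excludes hard constraints among the variables, and without it the factorization fails [Mou74]. A Markov distribution need not even be a limit of factorized ones [GMS06]. For all Lipschitz Markov densities, [VTA24] prove the rate $\tilde O(n^{-1/(2+r)})$, where $r$ is the *resilience* of $G$. On a square grid, $r$ is of order $\sqrt d$ while $\omega=2$.

In this paper we close this gap. We show that the minimax risk is $n^{-1/\kappa+o(1)}$, where
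$$
\kappa=\max\left\{2+\frac{\omega}{\alpha},\ \ 1+\sup_U\frac{H(U)}{\alpha\max_iH(U_i)+\sum_iH(U_i)-H(U)}\right\}.
$$
Here $H$ is Shannon entropy, and $U$ ranges over the discrete random vectors for which every separator of $G$ determines one of its two sides. Our contributions are (i) matching upper and lower bounds on the exponent for all $G$ and $\alpha$, (ii) a compression lemma for arbitrary Markov supports, (iii) a criterion for the first term to dominate, which covers planar image lattices of any range at every smoothness, and (iv) evaluations of the formula on graphs where the second term dominates.

## 2 The Model and Method

Let $G=(V,E)$ with $V=\{1,\ldots,d\}$. Two nonempty sets $A,B\subset V$ are *apart* if they are disjoint and no edge joins them. For such a pair we always write $S=V\setminus(A\cup B)$.

Fix $\alpha>0$ and $L\ge1$, and put $p=\lceil\alpha\rceil-1$. The Hölder ball $\mathcal H$ consists of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\ldots,p$ are bounded by $L$, and whose derivatives of order $p$ are $(\alpha-p)$-Hölder with constant $L$. Let $\mathcal P$ be the set of densities that satisfy the following assumptions.

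**A1.** $f\in\mathcal H$.

**A2.** If $X\sim f$ and $A,B$ are apart, then $X_A$ and $X_B$ are independent given $X_S$.

A2 is the global Markov property, since two separated sets can be enlarged until they cover the complement of their separator. The minimax risk is
$$R_n=\inf_{\hat f}\sup_{f\in\mathcal P}\mathbf E\|\hat f-f\|_1 .$$

**Definition 1.** A finite set $Y$ of $d$-tuples is *rigid* if, for every apart pair $A,B$, either $y_A$ is a function of $y_S$ on $Y$, or $y_B$ is a function of $y_S$ on $Y$. A random vector $U$ with finitely many values is rigid if its support is rigid.

Write $H_*(U)=\max_iH(U_i)$, and let $T(U)=\sum_iH(U_i)-H(U)$ be the total correlation. Define
$$
\rho=\sup_{U\text{ rigid, nonconstant}}\ \frac{H(U)}{\alpha H_*(U)+T(U)},\qquad \kappa=\max\Big\{2+\frac\omega\alpha,\ 1+\rho\Big\}. \tag{1}
$$
Clearly $\rho\le d/\alpha$. Independent bits on a largest clique, with constants elsewhere, show that $\rho\ge\omega/\alpha$. Rigid sets are relatives of storage codes [Maz15], in which each coordinate is a function of its neighbors.

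Our estimator is built from pairwise tests, in the manner of [Yat85, Bir06, Bar21]. In Section 3.1 we attach to each $f\in\mathcal P$ a chain of functions
$$0=q^f_{-1}\le q^f_0\le\cdots\le q^f_K\le f$$
in such a way that only finitely many chains occur. Let $\mathcal G\subset\mathcal P$ contain one density for each chain. With $P_n$ the empirical measure, set
$$
\tau_{g,g'}=\operatorname{sign}(q_K^{g'}-q_K^g),\qquad W(g,g')=P_n\tau_{g,g'}-\int\tau_{g,g'}\,\frac{g+g'}2,
$$
$$
\hat f=\arg\min_{g\in\mathcal G}\ \max_{g'\in\mathcal G}W(g,g'). \tag{2}
$$

### 2.1 Notation

A *box* is a product $Q=\prod_iQ_i$ of nonempty finite sets, and $Q_A=\prod_{i\in A}Q_i$. A set $Y\subset Q$ *fills the fraction* $|Y|/|Q|$ of $Q$. For $u\in Q_A$, we write $y[u]$ for the point $y$ with $y_A$ replaced by $u$. The empty set counts as a clique. Lebesgue measure is denoted by $\operatorname{vol}$. Constants $c,C$ may change from line to line, and depend only on $G,\alpha,L$ and on a parameter $\eta>0$ when one is present.

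## 3 The Minimax Rate

**Theorem 2.** *Let $G$ be any graph, let $\alpha>0$, and let $\kappa$ be as in (1). For every $L\ge1$ and $\eta>0$,*
$$R_n\le Cn^{-1/\kappa+\eta}.$$
*Moreover, there is $L_0=L_0(d,\alpha)$ such that for $L\ge L_0$,*
$$\lim_{n\to\infty}\frac{\log R_n}{\log n}=-\frac1\kappa .$$

The upper bound rests on the following result, which is proved in Section 4. It gives the cost of approximating $f$ from below to accuracy $a$ wherever $f$ has height at least $t$, apart from a set of volume $v$.

**Proposition 3.** *Let $\eta>0$, $0<a\le t\le L$ and $0<v\le1$. There is a finite set $\mathcal L$ of continuous functions with*
$$\log|\mathcal L|\le Ca^{-\eta}\,(t/a)^{\omega/\alpha}\,(tv)^{-\rho}$$
*such that each $f\in\mathcal P$ has an $\ell\in\mathcal L$ with $\ell\le f$ and*
$$\operatorname{vol}\{f\ge t,\ \ell<f-a\}\le v.$$

### 3.1 Proof of the Upper Bound

Let $K=\lfloor(\log_2n)/\kappa\rfloor$. We may assume that $K\ge1$. The symbol $\Lambda$ denotes a factor of the form $CK^C2^{\eta K}$, whose constants may change from line to line. For $0\le k\le s\le K$, apply Proposition 3 with
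$$a_k=L2^{k-K},\qquad t_{k,s}=L2^{k-s},\qquad v_k=2^{-k}.$$
Since $\omega/\alpha\le\kappa-2$ and $\rho\le\kappa-1$, the resulting sets satisfy
$$
\log|\mathcal L_{k,s}|\le\Lambda2^{(K-s)\omega/\alpha+s\rho}\le\Lambda2^{s+K(\kappa-2)}\le\Lambda n2^{s-2K}. \tag{3}
$$
For each $f$, fix approximants $\ell_{k,s}\in\mathcal L_{k,s}$. Define its chain by $q_{-1}=0$ and
$$
q_s=\max\Big\{q_{s-1},\ \max_{0\le k\le s}\min\{\ell_{k,s}-a_k,\ 2t_{k,s}\}\Big\}. \tag{4}
$$
Then $0\le q_s\le f$. By (3), later stages of the chain cost more to describe. The next claim shows that they act on sets of smaller probability.

**Claim 4.** *Let $E^f_s=\{q_s\ne q_{s-1}\}$. Then*
$$\int_{E_s^f}f\le CK2^{-s},\qquad \|f-q_K\|_1\le\delta:=7LK^22^{-K}.$$

*Proof.* A point $x$ with $f(x)>0$ has *level* $j\ge1$ if $L2^{-j}<f(x)\le L2^{1-j}$. Say that $x$ is *settled at stage* $s$ if $k=s-j\ge0$ and $\ell_{k,s}(x)\ge f(x)-a_k$. In this case $t_{k,s}=L2^{-j}$, so $f(x)\le 2t_{k,s}$, and (4) gives
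$$q_s(x)\ge f(x)-2a_k. \tag{5}$$
For $j\le s$, the points of level $j$ that are unsettled at stage $s$ have volume at most $2^{j-s}$. On levels $j>s$ we have $f\le L2^{-s}$. Hence
$$
\int_{\text{unsettled at stage }s}f\le(2s+1)L2^{-s}. \tag{6}
$$

Suppose that $s\ge2$ and that $x$, of level $j$, is settled at stage $s-2$. Put $k=s-2-j$, and consider the terms of (4) at stage $s$. A term with index $k'>k$ is at most $f(x)-2a_k$. A term with index $k'\le k$ is at most $L2^{-j-1}$. This is also at most $f(x)-2a_k$, because $2a_k\le L2^{-j-1}$. By (5), $x\notin E^f_s$. Zeros of $f$ are not in $E_s^f$ either. So (6) gives the first assertion, which is trivial for $s\le1$.

Now let $x$ have level $j$ and be settled for the first time at stage $j+k\le K$. Such points have volume at most $2^{1-k}$, and $f-q_K\le2a_k$ on them. Thus each of the at most $K^2$ pairs $(j,k)$ contributes at most $4L2^{-K}$ to $\|f-q_K\|_1$. Points that are never settled contribute at most $(2K+1)L2^{-K}$ by (6). $\square$

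Let $f$ be the true density and $P$ its law. Let $g_0\in\mathcal G$ have the same chain as $f$, so that $\|f-g_0\|_1\le2\delta$. For $g\in\mathcal G$ put $\Delta_g=\|g-g_0\|_1$. Write $\tau_{g_0,g}=\sum_{s=0}^Ku_s$, where
$$u_s=\operatorname{sign}(q_s^g-q_s^f)-\operatorname{sign}(q_{s-1}^g-q_{s-1}^f).$$
We have $|u_s|\le2$, and $u_s$ vanishes outside $E_s^f\cup E_s^g$. Claim 4, applied to $f$ and to $g$, yields
$$Pu_s^2\le CK2^{-s}+4\|f-g\|_1\le CK^22^{-s}+4\Delta_g.$$

As $g$ varies, $u_s$ ranges over at most $\exp(\Lambda n2^{s-2K})$ functions, by (3). Also $n2^{s-2K}\ge1$. Bernstein's inequality and a union bound show that, with probability at least $1-2^{-K}$, for all $s$ and $g$,
$$
|(P_n-P)u_s|\le\sqrt{\Lambda2^{s-2K}Pu_s^2}+\Lambda2^{s-2K}\le\Lambda2^{-K}+\sqrt{\Lambda2^{-K}\Delta_g}.
$$
Summing over $s$ and using $\sqrt{xy}\le x+y/4$, we get on this event
$$|(P_n-P)\tau_{g_0,g}|\le\Lambda2^{-K}+\Delta_g/4 .$$

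Next, $\int\tau_{g_0,g}(g-g_0)\ge\|q_K^g-q_K^{g_0}\|_1-2\delta\ge\Delta_g-4\delta$. Therefore
$$
W(g_0,g)=(P_n-P)\tau_{g_0,g}+\int\tau_{g_0,g}(f-g_0)-\frac12\int\tau_{g_0,g}(g-g_0)\le\Lambda2^{-K}-\frac{\Delta_g}4
$$
for all $g\in\mathcal G$. Since $W$ is antisymmetric, (2) gives
$$
\frac{\Delta_{\hat f}}4-\Lambda2^{-K}\le W(\hat f,g_0)\le\max_gW(g_0,g)\le\Lambda2^{-K}.
$$
The loss never exceeds 2, so $\mathbf E\|\hat f-f\|_1\le\Lambda2^{-K}\le Cn^{-1/\kappa+\eta}$. $\square$

### 3.2 Proof of the Lower Bound

A density that depends only on the coordinates of a largest clique satisfies A2. For $L>1$, the $L_1$ minimax risk for $\alpha$-Hölder densities on $[0,1]^\omega$ is at least $cn^{-\alpha/(2\alpha+\omega)}$; see, for example, [YB99]. This accounts for the first term in (1).

For the second term, fix a nonconstant rigid $U$. Rigidity depends only on the support, so by continuity we may assume that $U$ has rational probabilities. We may also assume that $G$ is connected. Otherwise rigidity forces $U$ to be constant outside one component. We then work on that component and make the other coordinates of $X$ independent and uniform.

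We first turn $U$ into a large rigid set. This use of types is standard for functional dependencies [CY02, GT17]. Let $k$ be a multiple of the common denominator of the probabilities. Let $Y$ be the set of sequences of $k$ values of $U$ whose empirical distribution equals the law of $U$. View such a sequence as a $d$-tuple whose $i$th entry is the sequence of $i$th coordinates. Then $Y$ is rigid, and $|Y|\ge e^{kH(U)-O(\log k)}$. The $i$th entry takes at most $m_i=\lceil e^{kH(U_i)}\rceil$ values, which we label $1,\ldots,m_i$. Put $m=\max_im_i$.

Let $\psi$ be a $C^\infty$ density with compact support in $(0,1)$. Define
$$
\phi_*(x)=\prod_i2\psi(2x_i-1),\qquad \phi_y(x)=m^{-\alpha}\prod_i\psi(2m_ix_i-y_i+1),\quad y\in Y.
$$
The $\phi_y$ have disjoint supports in $(0,1/2)^d$, and each has integral $\mu=m^{-\alpha}\prod_i(2m_i)^{-1}$. For $\sigma\in\{0,1\}^Y$, consider the density
$$f_\sigma=\Big(1-\mu\sum_y\sigma_y\Big)\phi_*+\sum_y\sigma_y\phi_y .$$
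The derivatives of order $j\le p+1$ of the last sum are $O(m^{j-\alpha})$, uniformly in $Y$ and $\sigma$. Hence A1 holds for $L\ge L_0(d,\alpha)$.

To check A2, take an apart pair and fix $x_S$. Connectedness gives $S\neq\emptyset$. If some coordinate of $x_S$ is at least $1/2$, only $\phi_*$ contributes, and it is a product. Otherwise $\phi_*$ vanishes, and all contributing $y$ have the same $y_S$. By rigidity they have the same $y_A$, or they have the same $y_B$. In every case $f_\sigma$ is a function of $x_A$ times a function of $x_B$.

We now apply Assouad's argument. Changing $\sigma_y$ moves $f_\sigma$ by $\mu$ in total variation, and by $\mu$ in $L_1$ on the support of $\phi_y$. If $n\mu\le1/2$, the two expected losses on that support add up to at least $\mu/2$. Averaging over $\sigma$ gives $R_n\ge|Y|\mu/4$.

Abbreviate $H(U),H_*(U),T(U)$ to $H,H_*,T$. Then $\mu\asymp e^{-k(\alpha H_*+T+H)}$. Taking the least admissible $k$ with $n\mu\le1/2$, we obtain
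$$R_n\ge n^{-\frac{\alpha H_*+T}{\alpha H_*+T+H}-o(1)}.$$
Letting the ratio in (1) approach $\rho$ completes the proof. $\square$

## 4 Approximation from Below

In this section we prove Proposition 3. The plan is to store $f$ at a few points and recover its other values from the Markov property, as in a sample compression scheme [LW86].

A *square* consists of four points $y,\ y[u],\ y[w],\ y[u,w]$, where $u$ and $w$ replace the coordinates in two apart sets $A$ and $B$. Every $f\in\mathcal P$ satisfies
$$f(y)\,f(y[u,w])=f(y[u])\,f(y[w]) \tag{7}$$
on every square. Indeed, the identity $f\,f_S=f_{A\cup S}\,f_{B\cup S}$ between marginals holds everywhere by continuity. This gives (7) when $f_S(y_S)>0$, and otherwise all four values vanish.

Call a subset of a box *Markov* if, whenever it contains two opposite corners of a square, it contains the other two. By (7), the set $Q\cap\{f>0\}$ is Markov for every box $Q\subset[0,1]^d$.

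The *closure* $\operatorname{cl}Z$ of a finite set $Z$ is obtained by repeatedly adding the fourth corner of a square whose other three corners are present. It lies in every box that contains $Z$. If $f>0$ on $Z$, then (7) shows that $f>0$ on $\operatorname{cl}Z$, and that
$$\log f(y)=\sum_{z\in Z}c_{y,z}\log f(z),\qquad y\in\operatorname{cl}Z, \tag{8}$$
with coefficients that do not depend on $f$.

We need three lemmas. The first is the main step, and is proved in Section 5.

**Lemma 5.** *Let $\eta>0$. Let $\Sigma$ be a Markov subset of a box $Q$ with $|Q|\le M$, where $M\ge2$. Suppose that every rigid set that fills a fraction at least $v$ of some sub-box of $Q$ has at most $N$ points. Then there is $Z\subset\Sigma$ with*
$$|Z|\le\Gamma N,\qquad|\Sigma\setminus\operatorname{cl}Z|\le\Gamma v|Q|,$$
*where $\Gamma=C(d,\eta)M^\eta\ge1$.*

**Lemma 6.** *Let $m'\le m$ be positive integers. Suppose that all sides of a box have at most $m$ elements, and all but at most $\omega$ of them have at most $m'$. A rigid set $Y$ that fills a fraction at least $v$ of this box satisfies*
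$$|Y|\le(m/m')^\omega\,(m'^{\,\alpha}/v)^\rho.$$

*Proof.* Replace each side with more than $m'$ elements by a uniformly random subset of size $m'$. The expected fraction filled by $Y$ is unchanged. So for some choice the remaining set $Y'$ fills at least the same fraction, and then $|Y|\le(m/m')^\omega|Y'|$. Let $U$ be uniform on $Y'$. It is rigid, with $H_*(U)\le\log m'$ and $T(U)\le\log(1/v)$. By (1), $\log|Y'|=H(U)\le\rho\log(m'^{\,\alpha}/v)$. $\square$

The third lemma is proved in Appendix A. Divide a cube into $b^d$ equal subcubes, and call their centers its *nodes*.

**Lemma 7.** *There are an integer $b$ and a constant $C_0$ such that the following hold for every nonnegative $f\in\mathcal H$ and every closed axis-parallel cube $D\subset[0,1]^d$ of side $h$.*

*(a) If $y\in D$ and $f(y)\ge C_0h^\alpha$, then $D$ has a node $z$ with $f(y_I,z_{V\setminus I})>0$ for all $I\subset V$.*

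*(b) Suppose that $F=\max_Df\ge C_0h^\alpha$. If $g\in\mathcal H$ satisfies $|g-f|\le h^\alpha$ at all nodes where $f\ge F/2$, then $|g-f|\le C_0h^\alpha$ on $D$.*

### 4.1 Proof of Proposition 3

Let $c_0=\min\{1/L,1/(2C_0)\}$. Let $h\le h'$ be the largest powers of $1/2$ with $h^\alpha\le c_0a$ and $h'^{\,\alpha}\le c_0t$. Divide $[0,1]^d$ into fine cubes of side $h$, and also into coarse cubes of side $h'$. Their nodes form grids $\mathcal X^d$ and $\mathcal X'^{\,d}$, where $|\mathcal X|=m=b/h$ and $|\mathcal X'|=m'=b/h'$. All nodes and closures below lie in $(\mathcal X\cup\mathcal X')^d$, which has at most $M=(2m)^d$ points.

*The stored points.* Fix $f\in\mathcal P$. For each clique $I$, consider the box
$$Q(I)=\mathcal X^I\times\mathcal X'^{\,V\setminus I}.$$
Apply Lemma 5 to $Q(I)\cap\{f>0\}$, with $v/(2^db^{2d}\Gamma)$ in place of $v$ and with $N$ given by Lemma 6. Let $Z$ be the union of the resulting sets. Then
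$$|Z|\le N_0:=C\,\Gamma^{1+\rho}(t/a)^{\omega/\alpha}(tv)^{-\rho}. \tag{9}$$
In each $Q(I)$, the points with $f>0$ that lie outside $\operatorname{cl}Z$ fill a fraction at most $v/(2^db^{2d})$.

*The exceptional set.* Call a fine node $y$ *missed* if $f(y)\ge t/2$ and $y\notin\operatorname{cl}Z$. For such a $y$, let $z$ be given by Lemma 7(a) in the coarse cube that contains $y$. Put $y^I=(y_I,z_{V\setminus I})$.

If $I$ contains nonadjacent vertices $i,j$, then
$$y^I,\quad y^{I\setminus\{i\}},\quad y^{I\setminus\{j\}},\quad y^{I\setminus\{i,j\}}$$
form a square. By induction on $|I|$, as in the proof of the Hammersley–Clifford theorem, $y=y^V$ lies in the closure of $\{y^I:I\text{ a clique}\}$. Hence some clique $I$ has $y^I\notin\operatorname{cl}Z$, although $y^I\in Q(I)$ and $f(y^I)>0$.

For fixed $I$, at most $(bm/m')^{d-|I|}$ missed nodes have the same $y^I$. So the missed nodes fill a fraction at most $v/b^d$ of $\mathcal X^d$. The fine cubes that contain a missed node therefore have total volume at most $v$.

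*The approximant.* The *record* of $f$ consists of $Z$ and the integers $\lfloor f(y)/h^\alpha\rfloor$ for $y\in\operatorname{cl}Z$. Define
$$
\ell(x)=\inf\big\{g(x):\ g\in\mathcal H,\ \lfloor g/h^\alpha\rfloor=\lfloor f/h^\alpha\rfloor\text{ on }\operatorname{cl}Z\big\}.
$$
This function depends only on the record and satisfies $\ell\le f$. It is continuous because $\mathcal H$ is bounded and equicontinuous. If a fine cube meets $\{f\ge t\}$ and has no missed node, then Lemma 7(b) gives $\ell\ge f-C_0h^\alpha\ge f-a$ on it. This proves the volume bound.

*The number of records.* There are at most $(M+1)^{N_0}$ choices of $Z$. Given $Z$, the record is determined by the signs of
$$\log f(y)-\log(jh^\alpha),\qquad y\in\operatorname{cl}Z,\quad1\le j\le Lh^{-\alpha}.$$
By (8), these are $\nu\le MLh^{-\alpha}$ fixed affine functions of $(\log f(z))_{z\in Z}$. Such functions have at most $\sum_{i\le|Z|}2^i\binom\nu i\le(2\nu+1)^{|Z|}$ sign patterns. Thus $\log|\mathcal L|\le CN_0\log(2L/a)$. Since $M\le Ca^{-d/\alpha}$, the proposition follows from (9) when the exponent in Lemma 5 is taken small enough. $\square$

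## 5 Compression of Markov Supports via Rigid Sets

We now prove Lemma 5. We show that each point of $\Sigma$ either belongs to one of a few rigid sets, or completes a square whose other corners lie in much smaller boxes. We then repeat the argument in those boxes.

Fix an integer $J>d2^d/\eta$, and put
$$\lambda=1+\log(1+2^dM),\qquad\gamma=\lceil\lambda M^{1/J}\rceil,\qquad\Pi=(\gamma^d+1)^{2^d}.$$
These values stay fixed throughout the recursion.

For $y\in\Sigma$ and nonempty $A\subset V$, define the *fiber* $F_A(y)=\{u\in Q_A:y[u]\in\Sigma\}$. If $A,B$ are apart and $y,y'\in\Sigma$, then
$$y_S=y'_S\quad\Longrightarrow\quad F_A(y)=F_A(y'). \tag{10}$$
Indeed, for $u\in F_A(y)$, the points $y[u]$ and $y'$ are opposite corners of a square, and $y'[u]$ is another corner.

For each set $F\subset Q_A$, fix a decomposition as follows. While possible, remove a *group* of $\gamma$ elements whose $i$th coordinates are all distinct, for some $i\in A$. Call this $i$ the *direction* of the group. The *leftover* elements take fewer than $\gamma$ values in each coordinate. There are thus fewer than $\gamma^d$ of them, and we number them.

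Call $y\in\Sigma$ *stuck* if, for every apart pair, $y_A$ is a leftover of $F_A(y)$ or $y_B$ is a leftover of $F_B(y)$.

**Claim 8.** *The stuck points can be partitioned into at most $\Pi$ rigid sets.*

*Proof.* Label $y$ by listing, for each $A$, the number of $y_A$ among the leftovers of $F_A(y)$, or $0$ if it is not a leftover. There are at most $\Pi$ labels. Fix the label of a stuck point and an apart pair. One of the two entries is nonzero, say the entry for $A$. Among the points with this label, $y_S$ determines $F_A(y)$ by (10), and the label then determines $y_A$. $\square$

We next construct the smaller boxes. The fibers of $\Sigma$ contain at most $2^dM$ groups in all. If a direction $i$ occurs among them, then $|Q_i|\ge\gamma$. Draw
$$\big\lceil(|Q_i|/\gamma)\log(1+2^dM)\big\rceil\le\lambda|Q_i|/\gamma$$
elements of $Q_i$ independently and uniformly. They miss all the $i$th coordinates of a given group of direction $i$ with probability at most $1/(1+2^dM)$. So there is $Q_i'\subset Q_i$ with $|Q'_i|\le\lambda|Q_i|/\gamma$ such that each group of direction $i$ has an element with $i$th coordinate in $Q'_i$. Choose one such element as the *representative* of the group.

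For a set $I$ of one or two directions, let $Q^I$ be the box obtained by replacing $Q_i$ with $Q_i'$ for $i\in I$. There are at most $d^2$ such boxes, and
$$|Q^I|\le(\lambda/\gamma)^{|I|}|Q|\le M^{-1/J}|Q|. \tag{11}$$

**Claim 9.** *Suppose that $Z\subset\Sigma$ satisfies $|(\Sigma\cap Q^I)\setminus\operatorname{cl}Z|\le\beta|Q^I|$ for every $I$. Then at most $3d^24^d\lambda^2\beta|Q|$ points of $\Sigma$ are neither stuck nor in $\operatorname{cl}Z$.*

*Proof.* Let $y$ be such a point. For some apart pair, $y_A$ and $y_B$ both belong to groups of their fibers. Let these groups have directions $i\in A$ and $j\in B$, and representatives $u$ and $w$. Then
$$y[u]\in\Sigma\cap Q^{\{i\}},\qquad y[w]\in\Sigma\cap Q^{\{j\}},\qquad y[u,w]\in\Sigma\cap Q^{\{i,j\}},$$
where the last inclusion holds because $\Sigma$ is Markov. Since $y\notin\operatorname{cl}Z$, one of these three corners is not in $\operatorname{cl}Z$. Charge $y$ to that corner.

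Fix $A,B,i,j$ and which of the three corners is charged. There are at most $3d^24^d$ choices. Let $Q^I$ be the corresponding box. The corner agrees with $y$ on $S$, so by (10) it determines the fibers of $y$, and hence the groups that were used. It is therefore charged at most $\gamma^{|I|}$ times. By (11), the number of charges for this choice is at most $\gamma^{|I|}\beta|Q^I|\le\lambda^2\beta|Q|$. $\square$

*Proof of Lemma 5.* Let $\Gamma_{-1}=0$ and $\Gamma_k=\Pi+3d^24^d\lambda^2\Gamma_{k-1}$. We show by induction on $k\le J$ that the lemma holds with $\Gamma_k$ in place of $\Gamma$ whenever $|Q|<M^{(k+1)/J}$. For $k=-1$ there is no such box.

For the inductive step, note that the hypotheses pass to the Markov sets $\Sigma\cap Q^I$. By (11), the inductive hypothesis gives a set $Z_I$ for each of them. Let $Z$ be the union of the $Z_I$ and of those rigid sets from Claim 8 that fill a fraction at least $v$ of $Q$. Then
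$$|Z|\le d^2\Gamma_{k-1}N+\Pi N\le\Gamma_kN.$$
At most $\Pi v|Q|$ stuck points are left out. Claim 9, with $\beta=\Gamma_{k-1}v$, bounds the other points outside $\operatorname{cl}Z$. Hence $|\Sigma\setminus\operatorname{cl}Z|\le\Gamma_kv|Q|$.

The case $k=J$ covers all boxes with $|Q|\le M$. Finally,
$$\Gamma_J\le C\lambda^{2J}(\lambda M^{1/J})^{d2^d}\le C(d,\eta)M^\eta$$
by the choice of $J$. $\square$

## 6 Some Implications of Small Chordality

The *chordality* of $G$ is the least number of chordal graphs on $V$ whose edge sets intersect in $E$ [MS93]. It is at most the chromatic number: for each color, join all pairs of vertices that do not have that color. It is also at most $k$ for an intersection graph of axis-parallel boxes in $\mathbb R^k$, since interval graphs are chordal. The next result bounds $\rho$ in these terms.

**Theorem 10.** *If $G$ has chordality at most $k$, then every rigid $U$ satisfies*
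$$H(U)\le\omega H_*(U)+(k-1)T(U). \tag{12}$$
*Consequently $\kappa=2+\omega/\alpha$ whenever $k\le2+\omega/\alpha$. The same conclusion holds whenever the treewidth of $G$ is at most $\omega+\alpha-1$.*

*Proof.* Let $G'$ be a chordal graph on $V$ that contains $G$, and take a clique tree of $G'$ [Lau96]. Each tree edge splits $V$ into a separator $S$ and two sides that are apart in $G$. By rigidity, $U_S$ determines $U$ on one side. Direct the edge away from that side. Some node of the tree has no outgoing edge, and its clique $I$ determines all of $U$. Thus $H(U)\le\sum_{i\in I}H(U_i)$.

Apply this to $k$ chordal graphs with intersection $G$. The cliques $I_1,\ldots,I_k$ intersect in a clique of $G$. Adding the inequalities gives
$$kH(U)\le(k-1)\sum_iH(U_i)+\omega H_*(U),$$
which is (12). Hence $\rho\le\max\{\omega/\alpha,k-1\}$.

If $G$ has treewidth $w$, we can choose $G'$ with clique number $w+1$. This gives $\rho\le(w+1)/\alpha$. $\square$

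## 7 Examples

### 7.1 Lattices and Geometric Graphs

Take the pixels of a square image, and join two pixels when their $\ell_\infty$ distance is at most $w$, where $w$ is less than the side length. These graphs are the image models of [VTA24]. Each is the intersection of two interval graphs, one for each axis, and has $\omega=(w+1)^2$. By Theorems 2 and 10,
$$R_n=n^{-\frac{\alpha}{2\alpha+(w+1)^2}+o(1)}$$
for every $\alpha>0$ and every image size. Likewise $\kappa=2+2/\alpha$ for every bipartite graph with an edge.

Intersection graphs of boxes in $\mathbb R^3$ have $\kappa=2+\omega/\alpha$ for all $\alpha\le\omega$. They include all planar graphs [Tho86]. They also include Burling's triangle-free graphs, whose chromatic number is unbounded [Bur65]. A large chromatic number therefore need not slow down estimation.

### 7.2 Graphs Where Zeros Change the Rate

Let $G$ be complete multipartite, with $r\ge2$ parts of size $m$. Then $\omega=r$, and we claim that
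$$\kappa=\max\Big\{2+\frac r\alpha,\ \frac{\alpha+rm}{\alpha+m-1}\Big\}.$$
Scale entropies so that $H_*=1$. By (12) and the bound $H+T\le rm$,
$$H\le\min\{r+(r-1)T,\ rm-T\}.$$
The ratio of this bound to $\alpha+T$ is largest at $T=0$ or at $T=m-1$.

To attain the second value, put an independent fair bit on one vertex of each part. On the other vertices put $r$ vectors in $\mathbb F_2^{m-1}$, one per part, uniform subject to having sum zero. An apart pair lies within one part. At least one of its two sets avoids the free bit, and that set is determined by the other parts. So this vector is rigid, with $T=m-1$ and $H=rm-m+1$. For instance, when $\alpha=2$, $r=9$ and $m=2$, we get $\kappa=20/3$, while the clique term is $13/2$.

The entropy term can also dominate for Lipschitz densities. We use a graph and a code known from index coding [BKL13]. For an odd prime power $q$, take the $d=q^2$ points $v$ of the projective plane over $\mathbb F_q$ with $v\cdot v\ne0$. Join $u$ and $v$ when $u\cdot v\ne0$.

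The orthogonality matrix $O$ of the whole plane has row sums $q+1$ and satisfies $O^2=q\,\mathrm{Id}+\mathbf 1\mathbf 1^T$. For a clique $I$ this gives
$$0=\mathbf 1_I^TO\,\mathbf 1_I\ge\frac{(q+1)|I|^2}{q^2+q+1}-\sqrt q\,|I|,$$
so $\omega\le2d^{3/4}$.

Represent each point by a vector in $\mathbb F_q^3$, and let $U$ be uniform on the solutions of $\sum_vU_v\,v=0$. Taking the inner product with $u$ shows that $U_u$ is a function of its neighbors. Two distinct points have only one common orthogonal point, so one set in every apart pair is a singleton. Hence $U$ is rigid. It has $H\ge(d-3)\log q$, $H_*\le\log q$ and $T\le3\log q$. Therefore
$$\kappa\ge\frac{d+\alpha}{3+\alpha}.$$
The exponent is thus linear in $d$ for every fixed $\alpha$, although $\omega=O(d^{3/4})$.

## 8 Conclusions and Extensions

The sample size needed to estimate a smooth Markov density to $L_1$ error $\varepsilon$ is $\varepsilon^{-\kappa+o(1)}$, with $\kappa$ given by (1). At the level of exponents there are exactly two sources of difficulty. One is an arbitrary smooth function on a clique. The other is an arbitrary set of weights on a rigid support.

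Three questions remain. First, our result is for fixed $d$. The constants grow quickly with $d$, and we have not determined the $n^{o(1)}$ factor. Second, the estimator (2) is an exhaustive search, and an efficient version would be useful. Third, the supremum in (1) allows alphabets of any size. Explicit codes bound it from below and entropy inequalities bound it from above, as in Sections 6 and 7, but we do not give an algorithm that evaluates it on an arbitrary graph.

## A Proof of Lemma 7

Let $P_f$ be the Taylor polynomial of $f$ of degree $p$ at the center of $D$. Then $|f-P_f|\le C_1h^\alpha$ on $D$, where $C_1=C_1(d,\alpha,L)$. Write $\|\cdot\|$ for the supremum norm on $D$. The polynomial inequalities below are invariant under rescaling $D$ to the unit cube. We choose $b$ first, in terms of $d$ and $p$, and then $C_0$.

*(a)* Take $b>2^dp$. A product of $2^d$ polynomials of degree at most $p$ and norm one is a nonzero polynomial of degree less than $b$. It cannot vanish at all nodes. By compactness, its absolute value is at least $c_1=c_1(d,p,b)>0$ at some node. Each factor is then at least $c_1$ in absolute value at that node.

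Apply this, after normalization, to the polynomials $z\mapsto P_f(y_I,z_{V\setminus I})$ for $I\subset V$. Each has norm at least $|P_f(y)|\ge(C_0-C_1)h^\alpha$. We obtain a node $z$ such that, for all $I$,
$$|f(y_I,z_{V\setminus I})|\ge\big(c_1(C_0-C_1)-C_1\big)h^\alpha.$$
The right side is positive when $C_0$ is large. Since $f\ge0$, this proves (a).

*(b)* Take $C_0\ge8C_1$. Then $\|P_f\|\le2F$. By equivalence of norms on polynomials, $P_f$ has $\ell_\infty$-Lipschitz constant at most $C_2F/h$ on $D$, with $C_2=C_2(d,p)$.

Within distance $(p+1)h/b$ of a maximizer of $f$, there is a block of nodes with $p+1$ consecutive values in each coordinate. If $b\ge4C_2(p+1)$, then on this block
$$f\ge F-2C_1h^\alpha-C_2F(p+1)/b\ge F/2.$$
Hence $|P_f-P_g|\le(1+2C_1)h^\alpha$ on the block. Values on such a block determine a polynomial of degree at most $p$, and the block has finitely many possible positions in $D$. It follows that $\|P_f-P_g\|\le C_3h^\alpha$, with $C_3$ independent of $C_0$. Taking $C_0\ge C_3+2C_1$ proves (b). $\square$
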